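# Output synchronization of generic heterogeneous nonlinear agents from relative outputs alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of non-identical nonlinear agents in which each controller receives only a weighted sum of output differences. No agent measures its own output, no controller states are exchanged, and there is no leader. The agents are smooth single-input single-output systems with known models and a well-defined relative degree. They need not be minimum phase. Their outputs are to synchronize, from given compact sets of agent states, on a prescribed equilibrium-free attractor of a smooth nonlinear exosystem. For three or more agents with generic drift terms in the input channel, we prove that this is possible on all fixed connected graphs in which every node has a neighbor if and only if each agent, taken alone, can track the exosystem with full information. The controllers are continuous, time-invariant and finite-dimensional, and their construction is not explicit. Counterexamples show that genericity, the condition on the graph and the absence of equilibria cannot be dropped.

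## 1 Introduction

Output synchronization of heterogeneous agents is closely tied to the internal model principle. For linear agents, Wieland, Sepulchre and Allgöwer [2] showed that, under standard assumptions, a common internal model is necessary and sufficient. Isidori, Marconi and Casadei [1] gave a nonlinear design, in which local copies of an exosystem are synchronized and each agent is made to track its own copy. That design needs three things: the agents are weakly minimum phase, each agent measures its own output, and the controllers exchange an internal signal.

Later work has relaxed these requirements in part. In [3], [4] only the outputs of the agents are exchanged, but local absolute measurements are still used. Agents without such measurements are called *non-introspective*. They are treated in [5] for linear systems that exchange observer states, and in [6], [7] for minimum-phase systems that are identical or have a leader. Strong coupling synchronizes heterogeneous agents approximately, on a motion that emerges from their own dynamics [8]. Exact agreement is possible under incremental passivity, with controllers placed on the edges [9].

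This paper asks whether all three requirements can be removed together, so that the controllers see nothing but relative values of the controlled outputs. The obstacle is that a motion shared by all outputs is invisible. For linear agents with common unstable dynamics, it rules out stabilization by diffusive coupling [10].

We show that an arbitrarily small generic heterogeneity removes the obstacle. Suppose that the agents have a well-defined relative degree, the target attractor contains no equilibrium, and the graph is connected and gives every node a neighbor. Then, generically, *any* continuous full-information regulators of the individual agents can be turned into synchronizing controllers that use relative outputs only. Compact parts of their domains of attraction are retained. Conversely, for three or more agents, such regulators must exist if the problem is solvable on all these graphs. This is a generic nonlinear counterpart of the theorem of [2], with less information available to the controllers than in the linear design.

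The proof rests on a linear independence property. Generically, the outputs of the controlled agents satisfy no linear relation on any time interval, except for relations among outputs that already track the exosystem. A single relative measurement therefore determines both the absolute estimation error of an agent and the disagreement between its exosystem copy and those of its neighbors.

Several ingredients have earlier sources. Generic observability goes back to [11], [12]. Recording a signal through generic exponential filters and inverting the record by a continuous map is the method of [13], [14]. Alternating phases of observation and correction appear in [15], [16]. Passing information through the plant is a classical idea of linear decentralized control [17].

Section 2 states the problem and the main theorem. Section 3 proves the independence property, and Section 4 uses it to synchronize the network. Section 5 gives examples and counterexamples.

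## 2 Problem statement

### 2.1 Communication graphs

Consider a fixed directed graph with $N\ge2$ nodes, weights $a_{kj}\ge0$, no self-loops and Laplacian $L=(\ell_{kj})$. The only signal available at node $k$ is

$$\nu_k=\sum_j a_{kj}(y_j-y_k)=-\sum_j\ell_{kj}y_j . \tag{1}$$

The graph is *connected* if some node has a directed path to every other node. In that case zero is a simple eigenvalue of $L$ and the other eigenvalues have positive real part. We let $p$ be the vector with $p^TL=0$ and $p^T1_N=1$. It depends continuously on $L$.

We call the graph, or its Laplacian, *admissible* if it is connected and $\ell_{kk}>0$ for all $k$. Every strongly connected graph is admissible.

### 2.2 Problem formulation

The agents are

$$\dot x_k=f_k(x_k)+g_k(x_k)\,[\alpha_k(x_k)+u_k],\qquad y_k=h_k(x_k), \tag{2}$$

with $x_k\in\mathbb R^{n_k}$ and $u_k,y_k\in\mathbb R$. All functions are smooth, meaning $C^\infty$. The triplets $(f_k,g_k,h_k)$ are fixed and may coincide. Genericity refers to $\alpha=(\alpha_1,\dots,\alpha_N)$, in the topology of locally uniform convergence of all derivatives. A *residual* set contains a countable intersection of open dense sets, and is therefore dense.

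**Assumption 1.** Each agent has a relative degree $r_k$. That is, $L_{g_k}L_{f_k}^ih_k\equiv0$ for $i<r_k-1$, and $b_k=L_{g_k}L_{f_k}^{r_k-1}h_k$ vanishes nowhere.

With $q_k=L_{f_k}^{r_k}h_k$, this gives

$$y_k^{(r_k)}=q_k(x_k)+b_k(x_k)\,[\alpha_k(x_k)+u_k]. \tag{3}$$

As in [1], the exosystem is

$$\dot w=s(w)=Sw+B\phi(w),\qquad y^*=Cw,\qquad w\in\mathbb R^d, \tag{4}$$

with $(S,B,C)$ in prime form, so that $w=\mathrm{col}(y^*,\dot y^*,\dots,y^{*(d-1)})$.

**Assumption 2.** The function $\phi$ is smooth, and $W$ is a nonempty, compact, locally asymptotically stable invariant set of (4) that contains no equilibrium.

Thus no output generated in $W$ is constant on an interval. The motion in $W$ may be periodic, quasi-periodic or chaotic.

The controllers have the form

$$\dot\chi_k=\Phi_k(\chi_k,\nu_k),\qquad u_k=\Gamma_k(\chi_k,\nu_k), \tag{5}$$

with $\chi_k$ in a Euclidean space and $\Phi_k,\Gamma_k$ continuous. When solutions are not unique, invariance, stability and attraction refer to all solutions. Fix compact sets $X_k\subset\mathbb R^{n_k}$.

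**Definition 1.** The controllers (5) *synchronize the network* if the following hold.

- **(S1)** For each $k$ there is a compact set $\Omega_k$ of states $(x_k,\chi_k)$, forward invariant when $\nu_k=0$. There is a continuous map $\pi_k$ of $\Omega_k$ onto $W$ that takes these solutions to solutions of (4) and satisfies $h_k(x_k)=C\pi_k(x_k,\chi_k)$.
- **(S2)** The set $\Omega=\{\pi_1=\dots=\pi_N\}\subset\prod_k\Omega_k$ is asymptotically stable for (1), (2), (5).
- **(S3)** Its domain of attraction contains every point obtained from a point of $\Omega$ by replacing some or all of the $x_k$ by arbitrary points of $X_k$.

Condition (S1) is the usual internal model structure of the steady state. Condition (S3) says that the network recovers from any displacement of the agents within the given sets, without a restart of the controllers.

**Definition 2.** Agent $k$ is *regulable* if, with the index dropped, there are continuous functions $\varphi,\gamma$ such that the system

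$$\dot x=f(x)+g(x)\gamma(z),\qquad \dot\xi=\varphi(z),\qquad \dot w=s(w),\qquad z=(x,\xi,w), \tag{6}$$

restricted to $w\in W$, has an asymptotically stable compact set $\mathcal A$ with these properties:

- $\mathcal A$ projects onto $W$, and $h(x)=Cw$ on $\mathcal A$;
- its domain of attraction contains every point obtained from a point of $\mathcal A$ by replacing $x$ by a point of $X$.

The regulator state $\xi$ is finite-dimensional and may be absent. The feedback $u=\gamma(z)-\alpha(x)$ turns (2) into (6), so this is ordinary full-information regulation. The property involves neither $\alpha$ nor the graph.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $N\ge3$. For all $\alpha$ in a residual set, the following are equivalent.*

1. *Every agent is regulable.*
2. *For every admissible graph, there are controllers (5) that synchronize the network.*
3. *For every compact set $\mathcal L$ of admissible Laplacians, one choice of controllers (5) synchronizes the network for all $L\in\mathcal L$.*

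*The implication $2\Rightarrow1$ holds for every $\alpha$. The implication $1\Rightarrow3$ holds, for a residual set of $\alpha$, also when $N=2$.* ◁

### 2.3 Structure of the local controllers

Until the end of the proof of Theorem 2, we suppose that Assumptions 1 and 2 hold and that a regulator as in Definition 2 has been chosen for each agent. We use two known facts about differential equations with continuous right-hand side.

- **(F1)** [18, Corollary 7.24]. Let $\mathcal A\subset\mathcal A'\subset\mathcal N$ be compact. Suppose that $\mathcal A'$ is stable and attracts all complete solutions for the equation constrained to $\mathcal N$, and that $\mathcal A$ has these two properties for the equation constrained to $\mathcal A'$. Then $\mathcal A$ has them for the equation constrained to $\mathcal N$.
- **(F2)** [19]. The domain of attraction of an asymptotically stable compact set $\mathcal A$ is open. It carries a smooth function $V\ge0$ that has compact sublevel sets, vanishes exactly on $\mathcal A$ and satisfies $\dot V\le-V$.

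Apply (F1) to (6), with $\mathcal N$ a small compact neighborhood of $\mathcal A$ and $\mathcal A'=\mathcal N\cap\{w\in W\}$. It shows that $\mathcal A$ is asymptotically stable without the restriction $w\in W$. Let $\mathcal D$ be its domain of attraction, and fix any compact neighborhood $K\subset\mathcal D$ of $\mathcal A$.

We first smooth the regulator away from its steady state and make room for a small probing signal.

**Lemma 1.** *There are a number $\bar c$, a smooth function $V(z)\ge0$ vanishing exactly on $\mathcal A$, and continuous functions $\tilde\varphi,\tilde\gamma,\varepsilon$ of $(z,\rho)$, $\rho\in\mathbb R$, all defined everywhere, such that:*

*(a) outside $\mathcal A\times\{0\}$, the functions $\tilde\varphi,\tilde\gamma,\varepsilon$ are smooth and $\varepsilon>0$;*

*(b) the set $\{V\le\bar c\}$ is compact, and $V\le\bar c-3$ on $K$;*

*(c) the function $U=V+\rho/2$ satisfies $\dot U\le-U/4$ along*

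$$\dot x=f(x)+g(x)[\tilde\gamma+\varepsilon\beta],\qquad\dot\xi=\tilde\varphi,\qquad\dot w=s(w),\qquad\dot\rho=V(z)-\rho \tag{7}$$

*wherever $\rho\ge0$, $U\le\bar c$ and $|\beta|\le1$.*

**Proof.** Take $V$ from (F2) and set $\bar c=\max_KV+3$. Compose $V$ with a smooth nondecreasing function that is the identity on $[0,\bar c+1]$ and constant beyond $\bar c+2$. Extend the result by that constant outside $\mathcal D$, and call it $V$ again.

On an open set, a continuous function can be approximated by smooth ones within any positive continuous tolerance. Hence, on the complement of $\mathcal A\times\{0\}$, there are smooth $\tilde\varphi,\tilde\gamma$ and $\varepsilon>0$ with

$$(1+|\nabla V|)(1+|g|)\big(|\tilde\varphi-\varphi|+|\tilde\gamma-\gamma|+\varepsilon\big)\le (V+|\rho|)/4 .$$

They extend continuously to $\mathcal A\times\{0\}$ by $\varphi$, $\gamma$ and $0$. In the region described in (c),

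$$\dot U\le-V+(V+\rho)/4+(V-\rho)/2=-(V+\rho)/4\le-U/4 .\qquad ◁$$

Each controller runs a copy of (7), with a model state $\hat x$ in place of $x$. It also has a clock $\theta\in\mathbb R/\mathbb Z$ of period $T$, where $1/T$ is a positive integer. The clocks need not be in phase. Write

$$\hat z=(\hat x,\xi,w),\qquad\psi=(\hat z,\rho,\theta).$$

We view $\theta$ as a point of the unit circle in $\mathbb R^2$, so that $\psi$ lies in a Euclidean space. The probing signal is a smooth function $\beta$ on that space, chosen by the designer. Call it *small* if $|\beta|<1$ on the compact set of $\psi$ with $\rho\ge0$ and $U(\hat z,\rho)\le\bar c$.

Apart from corrections introduced in Section 4, the controlled agent is

$$\begin{aligned}
\dot x&=f(x)+g(x)[\alpha(x)+u], & u&=v-\alpha(\hat x),\\
\dot{\hat x}&=f(\hat x)+g(\hat x)v, & v&=\tilde\gamma(\hat z,\rho)+\varepsilon(\hat z,\rho)\beta(\psi),\\
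\dot\xi&=\tilde\varphi(\hat z,\rho),\quad \dot w=s(w), & \dot\rho&=V(\hat z)-\rho,\quad\dot\theta=1/T .
\end{aligned} \tag{8}$$

Note that $x$ and $\hat x$ both solve (2), with the same input $u$.

A solution of (8) with $\rho\ge0$ on a compact interval of positive length is a *free motion*. For small $\beta$, free motions are of two kinds.

- If $(\hat z,\rho)$ starts in $\mathcal A\times\{0\}$, it stays there by Lemma 1(c). We call the motion *quiet*. Then $h(\hat x)\equiv Cw$, so $\hat x$ is not constant on any interval. By (3), $v=v^*(\hat x,w)$, where $v^*=[L_s^r(Cw)-q(\hat x)]/b(\hat x)$. Hence $(x,\hat x,w)$ solves a smooth autonomous system.
- Otherwise, the equation for $\rho$ gives $\rho>0$ at all later times. We call the motion *active*. It stays in the open set where (8) is smooth.

## 3 Recovering local errors from relative outputs

We regard $a=(\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N)$ as one smooth function on the disjoint union $\mathcal M$ of $2N$ Euclidean spaces. The next lemma says that the values of a generic function along a curve cannot be predicted from its values elsewhere and finitely many parameters.

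A *test* consists of an open set $Z\subset\mathbb R^D$, smooth maps $P_0,\dots,P_l:Z\to\mathcal M$, a vector field $F_a(\zeta)$ and a scalar function $G_a(\zeta)$. The last two are fixed smooth functions of $\zeta\in Z$ and of the derivatives of $a$, up to a finite order, at $P_1(\zeta),\dots,P_l(\zeta)$.

We say that $a$ *fails* the test if $\dot\zeta=F_a(\zeta)$ has a solution on some interval along which $P_0(\zeta)$ is not constant and, at all times,

$$a(P_0(\zeta))=G_a(\zeta),\qquad P_0(\zeta)\ne P_i(\zeta)\quad(1\le i\le l). \tag{9}$$

**Lemma 2.** *The functions that fail a given test lie in a countable union of closed nowhere dense sets.*

**Proof.** Suppose that $a$ fails. At some time, some coordinate function $\iota$ of $\mathcal M$ has nonzero derivative along $P_0(\zeta(t))$. After a time shift, there are an integer $n$, a compact set $Z_0$ from a fixed exhaustion of $Z$, and open balls $\mathcal U,\mathcal U'$ with rational data and $\overline{\mathcal U}\subset\mathcal U'$, such that on $[0,1/n]$

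$$\zeta\in Z_0,\quad P_0(\zeta)\in\overline{\mathcal U},\quad P_i(\zeta)\notin\mathcal U'\ \ (i\ge1),\quad\Big|\tfrac{d}{dt}\iota(P_0(\zeta))\Big|\ge\tfrac1n,\quad a(P_0(\zeta))=G_a(\zeta).$$

There are countably many choices of $(\iota,n,Z_0,\mathcal U,\mathcal U')$. Fix one, and let $\mathcal B$ be the set of $a$ for which such a solution exists. By Ascoli's theorem, $\mathcal B$ is closed.

Take a smooth function $\varkappa$ with compact support in $\mathcal U'$ that equals one on $\overline{\mathcal U}$. For arbitrary $a$ and $\lambda\in\mathbb R^{D+1}$, set

$$a_\lambda=a+\varkappa\sum_{i=0}^D\lambda_i\,\iota^i .$$

Suppose that $a_\lambda\in\mathcal B$, with solution $\zeta$. The points $P_1(\zeta),\dots,P_l(\zeta)$ avoid the support of $\varkappa$. Hence $F_{a_\lambda}=F_a$ and $G_{a_\lambda}=G_a$ along $\zeta$. At the times $t_j=j/(nD)$, $j=0,\dots,D$, we obtain

$$\sum_{i=0}^D\lambda_i\,\iota(P_0(\zeta(t_j)))^i=G_a(\zeta(t_j))-a(P_0(\zeta(t_j))).$$

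This is a Vandermonde system with distinct nodes. Since $\zeta$ is a trajectory of $F_a$, it gives $\lambda=\Lambda(\zeta(0))$, where $\Lambda$ is a smooth map on an open subset of $\mathbb R^D$ that does not depend on $\lambda$. Thus $\{\lambda:a_\lambda\in\mathcal B\}$ has measure zero in $\mathbb R^{D+1}$, and $\mathcal B$ has empty interior. ◁

Two free motions on an interval are *identified* if they belong to the same agent and have the same $(x,\hat x,w)$. A free motion is *locked* if $x\equiv\hat x$ and $y\equiv Cw$.

**Proposition 1.** *There is a residual set $\mathcal R$ such that, for each $\alpha\in\mathcal R$, some small $\beta_1,\dots,\beta_N$ have the following property for every $T$. If finitely many distinct free motions on an interval $I$ have outputs $y^i$ satisfying*

$$\sum_ic_i\,y^i\equiv0\quad\text{on }I,\qquad c_i\ne0\ \text{ for all } i,$$

*then all of them are locked.*

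**Proof.** The argument below uses countably many tests. They are indexed by $T$ and by the number, agents and kinds of the motions involved. Real constants are treated as state variables with zero derivative. Let $\mathcal R$ be the set of $\alpha$ for which some small $\beta$ makes $a=(\alpha,\beta)$ fail none of these tests. Smallness defines a nonempty open set, so Lemma 2 and the Kuratowski–Ulam theorem show that $\mathcal R$ is residual. Fix such a pair.

The smooth system describing a free motion evaluates $a$ only at $x$, at $\hat x$ and, in the active case, at $\psi$. Every time derivative of $y$ is a smooth function of the state and of derivatives of $a$ at these points. The controller equations, including the formula for $u$, do not involve $x$. Points belonging to different agents lie in different components of $\mathcal M$.

*Step 1: the input determines $\hat x$ and $w$.* Along an active motion,

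$$\dot{\hat x}=f(\hat x)+g(\hat x)[\alpha(\hat x)+u],\qquad\beta(\psi)=\frac{\alpha(\hat x)+u-\tilde\gamma}{\varepsilon}. \tag{10}$$

The equations for $\xi,w,\rho,\theta$ do not involve $a$, and $\psi$ is never constant because the clock runs. Suppose that, on a subinterval, $u$ is a constant, or is produced by another controller that does not evaluate $a$ at the point $\psi$. Appending the equations that produce $u$ turns (10) into a failed test with $P_0=\psi$. So this cannot happen.

Along a quiet motion,

$$\dot{\hat x}=f(\hat x)+g(\hat x)v^*(\hat x,w),\qquad\dot w=s(w),\qquad\alpha(\hat x)=v^*(\hat x,w)-u ,$$

and the same reasoning applies with $P_0=\hat x$.

It follows that $u$ is not constant on any subinterval. Since $g$ vanishes nowhere, neither is $x$.

Next, let two motions of one agent have the same input on a subinterval. If one is active, the other must be active with the same $\psi$ there. If both are quiet, they must have the same $\hat x$ there, hence the same $Cw$ and the same $w$. In either case, uniqueness for the smooth systems shows that $(\hat x,w,u)$ agree on all of $I$.

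*Step 2: $x^i\equiv\hat x^i$ for all $i$.* Suppose that $x^1\not\equiv\hat x^1$. By uniqueness, $x^1\ne\hat x^1$ at all times. Let motion $i$ belong to the same agent as motion 1.

If $x^1=\hat x^i$ on a subinterval, the two inputs agree there, because both curves solve (2). Step 1 then gives $\hat x^i\equiv\hat x^1$, a contradiction. If $i\ne1$ and $x^1=x^i$ on a subinterval, the inputs again agree there. Step 1 and uniqueness then show that the two motions are not distinct.

The times at which any of these coincidences occurs thus form a closed nowhere dense set. Choose a subinterval that avoids it. Let $r$ be the relative degree of the agent of motion 1, and put

$$Y=-\sum_{i\ne1}\frac{c_i}{c_1}\,\frac{d^ry^i}{dt^r}.$$

This is a function of the states of the other motions and of derivatives of $a$ at their points. The linear relation and (3) give

$$\dot x^1=f(x^1)+g(x^1)\frac{Y-q(x^1)}{b(x^1)},\qquad\alpha(x^1)=\frac{Y-q(x^1)}{b(x^1)}-u^1 .$$

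Append the controller equations of motion 1 and all equations of the other motions. On the chosen subinterval, no right-hand side evaluates $a$ at $x^1$, and $x^1$ is not constant. So $a$ fails a test with $P_0=x^1$, a contradiction.

*Step 3: every motion is quiet.* Suppose that motion 1 is active. If another active motion of the same agent had the same $\psi$ at some time, uniqueness and Step 2 would identify the two. So $\psi^1$ differs at all times from every other point at which $a$ is evaluated. Since $x^1\equiv\hat x^1$,

$$\dot{\hat x}^1=f(\hat x^1)+g(\hat x^1)\frac{Y-q(\hat x^1)}{b(\hat x^1)},\qquad\beta(\psi^1)=\frac1\varepsilon\Big[\frac{Y-q(\hat x^1)}{b(\hat x^1)}-\tilde\gamma\Big].$$

Together with the equations for $\xi^1,w^1,\rho^1,\theta^1$ and for the other motions, this is a failed test with $P_0=\psi^1$.

Hence all motions are quiet and have $x\equiv\hat x$. Such motions are locked. ◁

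**Remark.** The set $\mathcal R$ is also large in the sense of measure. List all the functions $\varkappa\iota^i$ used above as $a_1,a_2,\dots$, and choose $\epsilon_n>0$ with $\sum\epsilon_n\|a_n\|_{C^n}<1$. Let the $\lambda_n$ be independent and uniform on $[-1,1]$. By Fubini's theorem and the proof of Lemma 2, for every $\alpha^0$ the function $(\alpha^0,0)+\sum\epsilon_n\lambda_na_n$ almost surely fails no test. Thus $\mathcal R$ is prevalent in the sense of [20].

From now on, fix $\alpha\in\mathcal R$ and a corresponding $\beta$. Define

$$\sigma_k=\sum_ja_{kj}(w_j-w_k).$$

This is the signal that agent $k$ would receive if the exosystem copies exchanged their full states.

Let $\mathcal L$ be a compact set of admissible Laplacians and let $\tau>0$. Let $\kappa:\mathbb R\to\mathbb R$ be continuous, positive on $(0,\tau)$, zero elsewhere and of integral one. Let $R_1$ exceed $|(x,z)|$ for all $z=(x,\xi,w)\in\mathcal A_k$ and all $k$.

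A *scenario* consists of some $L\in\mathcal L$ and one free motion of each agent on $[0,\tau]$, with $|(x_k,\hat z_k,\rho_k)|\le R_1$ throughout. For $\omega\in\mathbb R^m$, write $e^{\omega t}=\mathrm{col}(e^{\omega_1t},\dots,e^{\omega_mt})$.

**Proposition 2.** *There are $m$, $\omega\in\mathbb R^m$ and continuous maps $E_k$ on $\mathbb R^m$ such that, in every scenario,*

$$E_k\Big(\int_0^\tau\kappa(t)e^{\omega t}\nu_k(t)\,dt\Big)=\big(x_k(0)-\hat x_k(0),\ \sigma_k(0)\big). \tag{11}$$

*Moreover, $E_k(0)=0$, and $E_k$ has a bound that does not depend on $T$, $\tau$ or $\kappa$.*

**Proof.** We first show that the signal $\nu_k$ determines the right-hand side of (11). Let two scenarios, one marked by primes, give the same $\nu_k$. Then

$$\sum_j(\ell_{kj}y_j-\ell'_{kj}y'_j)\equiv0 .$$

Merge identified motions and apply Proposition 1. A motion that is not locked and has a nonzero coefficient in one scenario must occur in the other with the same coefficient.

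Since $\ell_{kk},\ell'_{kk}>0$, the two motions of agent $k$ are either identified or both locked. In both cases $x_k-\hat x_k\equiv x'_k-\hat x'_k$.

For the same reason, $\ell_{kj}(y_j-Cw_j)\equiv\ell'_{kj}(y'_j-Cw'_j)$ for every $j$. Summing over $j$ gives $C\sigma_k\equiv C\sigma'_k$. Differentiating $d-1$ times gives $\sigma_k\equiv\sigma'_k$.

We next choose $\omega$ so that the integral in (11) determines $\nu_k$. Fix the kinds of the $2N$ motions in a pair of scenarios. The difference $\nu_k-\nu'_k$ is then a smooth function of $t$ and of a parameter $\zeta$, which collects the initial states and weights and lies in an open subset of some $\mathbb R^D$. The function

$$H(\varpi,\zeta)=\int_0^\tau\kappa(t)e^{\varpi t}\,[\nu_k(t)-\nu'_k(t)]\,dt$$

is smooth, and entire in $\varpi$. If $\nu_k\not\equiv\nu'_k$, it is not identically zero in $\varpi$, so its zeros have finite order. If in addition the two integrals in (11) agree, there are integers $j_1,\dots,j_m\ge0$ with

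$$\partial_\varpi^{j_i}H(\omega_i,\zeta)=0,\qquad\partial_\varpi^{j_i+1}H(\omega_i,\zeta)\ne0,\qquad i=1,\dots,m.$$

For fixed $j_1,\dots,j_m$, these conditions define a $D$-dimensional manifold of pairs $(\omega,\zeta)$. Its projection to $\mathbb R^m$ has measure zero when $m>D$. Take $m$ larger than the finitely many values of $D$, and choose $\omega$ outside all these projections.

By Ascoli's theorem, the set of scenarios is compact under uniform convergence. The integral and the right-hand side of (11) are continuous on this set, and the former determines the latter. So (11) defines a continuous map on a compact subset of $\mathbb R^m$. Its values are bounded in terms of $R_1$ and $\mathcal L$. Extend each component by Tietze's theorem, keeping its bound. Finally, a scenario in which all agents are locked on one trajectory in $W$ shows that $E_k(0)=0$. ◁

## 4 Achieving consensus from relative outputs

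Formula (11) is valid only while no controller is correcting its state. Since the clocks are not in phase, an agent does not know when this is so. It therefore takes several records and uses their median.

Set $M=4N-3$ and $\tau=T/(M+2)$. Representing $\theta_k$ in $[0,1)$, put

$$t_{k,i}=T\theta_k-i\tau,\qquad\kappa_{k,i}=\kappa(t_{k,i}),\qquad i=0,\dots,M+1 .$$

Agent $k$ is in *slot* $i$ when $\kappa_{k,i}>0$. It clears its registers in slot $0$, records in slots $1,\dots,M$ and corrects in slot $M+1$. With $v_k$ as in (8) and a step size $\delta>0$, its controller is

$$\begin{aligned}
\dot{\hat x}_k&=f_k(\hat x_k)+g_k(\hat x_k)v_k+\delta\,\kappa_{k,M+1}\Delta_k^x,\\
\dot w_k&=s(w_k)+\delta\,\kappa_{k,M+1}\Delta_k^w,\\
\dot\xi_k&=\tilde\varphi_k(\hat z_k,\rho_k),\qquad\dot\theta_k=1/T,\\
\dot\rho_k&=V_k(\hat z_k)-\rho_k+\sqrt{\max\{-\rho_k,0\}},\\
\dot\eta_{k,i}&=\kappa_{k,i}\,e^{\omega t_{k,i}}\nu_k-2\kappa_{k,0}\big(\eta_{k,i}^{1/3}+\eta_{k,i}^3\big),\qquad i=1,\dots,M,\\
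u_k&=v_k-\alpha_k(\hat x_k),
\end{aligned} \tag{12}$$

where

$$(\Delta_k^x,\Delta_k^w)=\operatorname{median}\{E_k(\eta_{k,1}),\dots,E_k(\eta_{k,M})\}.$$

Powers and medians are taken componentwise. All right-hand sides are continuous.

To put (12) in the form (5), realize $\theta_k$ as the angle of a planar oscillator with constant angular speed and an attracting unit circle, and cut off the $\theta_k$-dependent terms near the origin. Near the circle, the radius affects no other variable, so we ignore it.

Define

$$\Omega_k=\{x_k=\hat x_k,\ \hat z_k\in\mathcal A_k,\ \rho_k=0,\ \eta_{k,i}=0\text{ for all }i\},\qquad\pi_k=w_k,$$

with $\theta_k$ arbitrary. Let $\Omega$ be as in (S2), and let $\bar w=\sum_jp_jw_j$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let every agent be regulable, and let $K_k$, $\alpha\in\mathcal R$ and $\beta$ be chosen as above. For every compact set $\mathcal L$ of admissible Laplacians and every $R>0$, there are $R_1,\delta,T$ such that the following holds for all $L\in\mathcal L$.*

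*The controllers (12) satisfy (S1) and (S2). All solutions starting in the set*

$$(x_k,\xi_k,\bar w)\in K_k,\qquad|x_k-\hat x_k|,\ |w_k-\bar w|,\ |\eta_{k,i}|\le R,\qquad-T^2/4\le\rho_k\le1, \tag{13}$$

*with arbitrary clock phases, are bounded and converge to $\Omega$ uniformly. For each of them, there is a solution $w^*$ of (4), defined for $t\geq2T$ and converging to $W$, such that $y_k(t)-Cw^*(t)\to0$ for all $k$.*

**Proof.** *Step 1: constants.* Let $e$ stack the vectors $x_k-\hat x_k$, followed by the vectors $w_k-\bar w$. Put

$$A_L=\mathrm{diag}\big(I,\ (L+1_Np^T)\otimes I_d\big).$$

Then $A_Le$ stacks the vectors $x_k-\hat x_k$ and $-\sigma_k$, and $-A_L$ is Hurwitz. Let $Q_L$ solve $A_L^TQ_L+Q_LA_L=I$, and set $\|e\|^2=e^TQ_Le$. By compactness of $\mathcal L$, these norms are uniformly equivalent to the Euclidean norm, and there is $\mu>0$ with

$$\|(I-\delta A_L)e\|\le(1-2\mu\delta)\|e\| \tag{14}$$

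for all small $\delta$ and all $L\in\mathcal L$.

Choose $\bar J$ such that $\|e\|\le\bar J-1$ on (13). Choose $R_1$ so large that the conditions

$$V_k(x_k,\xi_k,\bar w)\le\bar c_k,\qquad|\rho_k|\le2\bar c_k,\qquad\|e\|\le2\bar J \tag{15}$$

imply $|(x_k,\hat z_k,\rho_k)|\le R_1-1$. We shall take $\delta$ small and $T\le\delta^2$.

Consider a solution starting in (13), on an interval $[0,t_1]$ where $|(x_k,\hat z_k,\rho_k)|\le R_1$ for all $k$. The registers cannot escape in finite time while this holds. Below, the constants in $O(\cdot)$ do not depend on $\delta$, $T$, $L$, $t_1$ or the solution.

The integral of $\kappa_{k,M+1}$ over any interval of length $T$ is one, and the maps $E_k$ are bounded. Hence the total variation of $(x_k,\hat z_k,\rho_k)$ up to time $2T$ is $O(\delta)$. For small $\delta$ we may therefore assume $t_1\ge2T$. The square root in (12) makes $\rho_k\ge0$ for $t\ge T$.

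*Step 2: the medians.* Let $t\in[2T,t_1]$ lie in slot $M+1$ of agent $k$. The preceding slots $0,\dots,M$ lie in $[t-T,t]$. Since

$$\int_0^\infty\frac{d\eta}{\eta^{1/3}+\eta^3}<2,$$

all registers of agent $k$ vanish at the end of slot $0$. So $\eta_{k,i}(t)$ is the integral in (11), taken over slot $i$.

The correction slots of any other agent meet at most two of these $M$ recording slots. At least $M-2(N-1)=2N-1$ recording slots meet no correction, and each of them is a scenario to which (11) applies. They form a strict majority. Therefore each component of $(\Delta_k^x,\Delta_k^w)(t)$ lies between the minimum and the maximum, over $[t-T,t]$, of the same component of $(x_k-\hat x_k,\sigma_k)$.

*Step 3: decay of $e$.* Let $e_n=e(nT)$, and let $o_n$ be the total variation of $e$, in the norm $\|\cdot\|$, on $[nT,(n+1)T]\cap[0,t_1]$. For $n\ge2$, Step 2 shows that during any correction in this interval

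$$(\Delta_k^x,\Delta_k^w)=(x_k-\hat x_k,\sigma_k)(nT)+O(o_{n-1}+o_n). \tag{16}$$

Apart from the corrections, $\dot e=O(\|e\|)$. Indeed, $x_k$ and $\hat x_k$ obey the same smooth equation with the same bounded input, and all $w_k$ obey (4). Hence $o_n=O(\delta)(\|e_n\|+o_{n-1}+o_n)$. For small $\delta$ this gives

$$o_n=O(\delta)(\|e_n\|+o_{n-1}). \tag{17}$$

If $(n+1)T\le t_1$, integration using (16), (17) and $T\le\delta^2$ yields

$$e_{n+1}=(I-\delta A_L)e_n+O(\delta^2)\|e_n\|+O(\delta)\,o_{n-1}.$$

Set $J_n=\|e_n\|+\sqrt\delta\,o_{n-1}$. By (14) and (17), for small $\delta$,

$$J_{n+1}\le\big(1-2\mu\delta+O(\delta^{3/2})\big)\|e_n\|+O(\sqrt\delta)\,\sqrt\delta\,o_{n-1}\le(1-\mu\delta)J_n .$$

Also $J_2\le\bar J$, $o_1=O(\delta)$, and $o_n=O(\sqrt\delta)J_n$ for $n\ge2$. It follows that, on $[0,t_1]$,

$$\|e(t)\|\le2\bar J,\qquad\|e(t)\|=O\big(\exp(-\mu\delta t/T)\big),\qquad o_n=O(\sqrt\delta)(1-\mu\delta)^n\quad(n\ge1). \tag{18}$$

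*Step 4: motion of the mean.* We have $\dot{\bar w}=s(\bar w)+\Upsilon$, with

$$\Upsilon=O(\|e\|)+\delta\sum_kp_k\,\kappa_{k,M+1}\Delta_k^w .$$

Let $n\ge2$. By (16) and (18), the integral of $\Upsilon$ over any subinterval of the $n$-th period is $O(\delta)\exp(-\mu\delta n)$. Over the whole period the leading terms cancel, because $\sum_kp_k\sigma_k=0$, and the integral is $O(\delta^{3/2})\exp(-\mu\delta n)$. Summing over periods and using $\delta/T\ge1/\delta$, we obtain

$$\int_t^{t_1}\Upsilon=O(\sqrt\delta)\exp(-\mu t/\delta),\qquad2T\le t\le t_1 . \tag{19}$$

Put $w^\circ(t)=\bar w(t)+\int_t^{t_1}\Upsilon$. Then $\dot w^\circ=s(\bar w)$ and $w^\circ(t_1)=\bar w(t_1)$.

*Step 5: regulation.* Let $z_k^\circ=(x_k,\xi_k,w^\circ)$. If $\hat z_k$ and $\bar w$ are replaced by $z_k^\circ$ and $w^\circ$ in the equations for $(z_k^\circ,\rho_k)$, these become (7), with $\beta=\beta_k(z_k^\circ,\rho_k,\theta_k)$. By (18) and (19), this replacement changes the arguments by $O(\exp(-\mu t/\delta))$.

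The functions involved do not depend on $\delta$ or $T$, and are uniformly continuous on compact sets. So there is a nondecreasing function $\mathfrak m$, independent of $\delta$ and $T$ and with $\mathfrak m(0^+)=0$, such that $U_k(t)=U_k(z_k^\circ(t),\rho_k(t))$ satisfies

$$\dot U_k\le-U_k/4+\mathfrak m\big(\exp(-\mu t/\delta)\big)$$

on $[2T,t_1]$, as long as $U_k\le\bar c_k$. The function

$$\mathcal I(t)=\int_0^t\exp\big(-(t-t')/4\big)\,\mathfrak m\big(\exp(-\mu t'/\delta)\big)\,dt'$$

tends to zero as $t\to\infty$. It is bounded by $\sqrt\delta\,\mathfrak m(1)+4\,\mathfrak m(\exp(-\mu/\sqrt\delta))$, which is at most one for small $\delta$. By Lemma 1(b), (13) and (19), we also have $U_k(2T)\le\bar c_k-2$ for small $\delta$. Hence

$$U_k(t)\le(\bar c_k-2)\exp\big(-(t-2T)/4\big)+\mathcal I(t)\le\bar c_k-1\qquad\text{on }[2T,t_1]. \tag{20}$$

At $t=t_1$ we have $w^\circ=\bar w$, so (15) holds. The norms $|(x_k,\hat z_k,\rho_k)|$ can therefore never reach $R_1$. The solution exists for all time, and $t_1$ is arbitrary.

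Evaluating (20) at $t=t_1$ and using (18), we find that $V_k(x_k,\xi_k,\bar w)$, $\rho_k$ and $e$ tend to zero uniformly. Then so does $\nu_k$. So do the registers, which are cleared in every period. This proves boundedness and uniform convergence to $\Omega$.

For the last assertion of the theorem, take $t_1=\infty$ in (19). For small $\delta$, the map

$$\zeta\ \longmapsto\ -\int_t^\infty\big[s(w^\circ+\zeta)-s(\bar w)\big]$$

sends the set of continuous functions on $[2T,\infty)$ with $|\zeta(t)|\le\exp(-\mu t/\delta)$ into itself. In the corresponding weighted norm its Lipschitz constant is $O(\delta)$. Its fixed point gives a solution $w^*=w^\circ+\zeta$ of (4) with $w^*-\bar w\to0$, as required.

*Step 6: invariance and stability.* Consider a solution starting in $\Omega$, and divide time at the slot boundaries of all agents. Suppose that the state is in $\Omega$ at the start of one of the resulting intervals. On that interval, any correcting agent has constant registers equal to zero, and $E_k(0)=0$. So all motions are free and quiet, with $x_k\equiv\hat x_k$ and a common $w$. Thus $\nu\equiv0$, and the registers stay at zero. By induction, $\Omega$ is forward invariant. The same argument for one agent with $\nu_k=0$ proves (S1).

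The set (13) is a neighborhood of $\Omega$. If $\Omega$ were not stable, solutions starting arbitrarily close to it would reach a fixed distance from it. By uniform convergence, they would do so within a bounded time. Ascoli's theorem would then give a solution that starts in $\Omega$ and leaves it, which is impossible. This proves (S2). ◁

**Proof of Theorem 1.** $1\Rightarrow3$. Choose $K_k$ so that it also contains the compact set of displaced points in Definition 2. Take $R$ larger than the diameters of all the $K_k$. Every point described in (S3) then lies in (13), and Theorem 2 applies. The residual set $\mathcal R$ does not depend on $\mathcal L$.

$3\Rightarrow2$ is immediate.

$2\Rightarrow1$. Fix $k$. Join the other $N-1\ge2$ nodes in a directed cycle, and add one edge of weight one from the cycle to node $k$. This graph is admissible. Given synchronizing controllers for it, define a regulator with state $\xi=\chi_k$ by

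$$\varphi=\Phi_k\big(\xi,Cw-h_k(x)\big),\qquad\gamma=\alpha_k(x)+\Gamma_k\big(\xi,Cw-h_k(x)\big).$$

Let $\mathcal A$ be the graph of $\pi_k$. It is compact, projects onto $W$, and has $h_k(x)=Cw$.

Take any solution of (6) with $w(0)\in W$. Start each agent $j\ne k$ at a point of $\pi_j^{-1}(w(0))$ and let it evolve with $\nu_j=0$. By (S1), all these agents have output $Cw(t)$. Together with $(x,\xi)$ they form a solution of the network.

For states of this form, compactness and the continuity of the maps $\pi_j$ show that the distance to $\Omega$ tends to zero if and only if the distance of $(x,\xi,w)$ to $\mathcal A$ does. So (S2) makes $\mathcal A$ asymptotically stable, and (S3) gives the domain of attraction required in Definition 2. No condition on $\alpha$ was used. In particular, if statement 1 is false, all three statements are false for every $\alpha$. ◁

## 5 Examples and counterexamples

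**Non-minimum-phase agents.** Consider

$$\dot\zeta_k=\zeta_k+y_k,\qquad\dot y_k=\alpha_k(\zeta_k,y_k)+u_k ,$$

whose zero dynamics are exponentially unstable. For $w\in W$, let $\Pi(w)=-\int_0^\infty\exp(-t)\,Cw(t)\,dt$, where $w(t)$ is the trajectory starting at $w$. Extend $\Pi$ continuously to $\mathbb R^d$. The feedback

$$\gamma=Cs(w)-4\,(\zeta-\Pi(w))-3\,(y-Cw)$$

gives the errors $\zeta-\Pi(w)$ and $y-Cw$ linear dynamics with a double eigenvalue at $-1$. So these agents are regulable for all compact $X_k$. For generic $\alpha$, they can be synchronized from relative outputs on any $W$ satisfying Assumption 2, such as the limit cycle of the Van der Pol oscillator simulated in [1].

**Heterogeneity is needed.** Consider identical agents $\dot y_k=\alpha_0(y_k)+u_k$, with $\alpha_0'>0$ on a compact interval whose interior contains $CW$. They are regulable by $\gamma=Cs(w)-(y-Cw)$.

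Suppose that controllers synchronize them on some graph, and take a solution in $\Omega$ with common output $y^*$. All inputs equal $\dot y^*-\alpha_0(y^*)$. Displace all initial outputs by the same small amount and keep the controller trajectories unchanged. This gives another solution, because $\nu$ is still zero. The displacement grows exponentially until the outputs leave the interval, which contradicts stability. By Theorem 1, arbitrarily small smooth changes of the individual drifts make the problem solvable on every admissible graph.

**The graph must be admissible.** If node $k$ has no neighbor, then $\nu_k\equiv0$. The previous argument, applied to agent $k$ alone, excludes synchronization for an open set of $\alpha$.

If the graph is not connected, it has two disjoint groups of nodes that receive nothing from outside. Take a solution in $\Omega$ and shift one group in time by a small $\epsilon>0$. The two groups then follow $w(t)$ and $w(t+\epsilon)$. These stay a positive distance apart, since $W$ is compact and has no equilibrium. So (S2) fails, whatever the agents.

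**Equilibria must be excluded.** Let $s(w)=-w$, $W=\{0\}$ and $X_k=\{(0,0)\}$, and consider

$$\dot y_k=\alpha_k(y_k,\vartheta_k)+u_k,\qquad\dot\vartheta_k=-\mathrm{dz}(\vartheta_k).$$

Here $\mathrm{dz}$ is smooth, vanishes on $[-1,1]$ and has the sign of its argument elsewhere. The agents are regulable by $\gamma=-y$.

If synchronizing controllers existed, (S3) would force $\Omega$ to contain a solution with all $(y_k,\vartheta_k)\equiv(0,0)$, and hence $u_k\equiv-\alpha_k(0,0)$. Suppose that $\partial\alpha_k/\partial\vartheta_k(0,0)\ne0$ for all $k$, which is an open and dense condition. For small $\epsilon\neq0$, there are then $\vartheta_k$ near zero with $\alpha_k(\epsilon,\vartheta_k)=\alpha_k(0,0)$. Agents placed at these points can stay there with $\nu\equiv0$, so $\Omega$ is not attractive.

## 6 Conclusions

Under Assumptions 1 and 2, and for three or more generic agents, synchronization from relative outputs on all admissible graphs is equivalent to full-information regulation of each agent. In this setting, minimum phase, absolute measurements and communication between controllers are all unnecessary. The graph needs to be known only up to a compact family.

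The result is an existence theorem. The controllers use exact models of the agents, and no modulus of continuity is obtained for the maps $E_k$, so no quantitative tolerance to noise or model error is claimed. The result of [1] is not a special case, since its additional measurements allow it to cover nongeneric agents and attractors with equilibria. Section 5 shows that neither can be covered in general from relative outputs alone.
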